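# Truncated Short Step Chains for Away-Step Frank-Wolfe on product domains: the threshold is the number of blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-coordinate Away-Step Frank-Wolfe converges linearly on a product of $l$ polytopes if each block runs the Short Step Chain to termination. We determine how early the chain can be stopped. We consider smooth strongly convex objectives, parallel or random block selection, a starting vertex and the standard active-set update. Chains of at most $R$ steps guarantee a linear rate, with constants polynomial in the condition number and the inverse angle constant, if and only if $R\ge l$. For fixed $l$ and each small relative accuracy $\varepsilon$, we construct instances with condition number 2 that need $\Omega(\log^2(1/\varepsilon))$ iterations when $R=l-1$ and $\varepsilon^{-\Omega(1)}$ when $R\le l-2$. Their blocks are boxes of dimension $O(\log\log(1/\varepsilon))$ and $O(\log(1/\varepsilon))$, respectively.

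## Introduction

The Frank-Wolfe (FW) method [4] replaces projections by linear minimizations. Its Away-Step variant (AFW) [15] converges linearly for strongly convex objectives on polytopes [10], also with sampled gradients [7]. The proof rests on a count. A *drop step*, which removes a vertex from the representation of the iterate, may give almost no progress, but no more vertices can be removed than were added.

We are interested in the problem

$$\min_{x\in\mathcal P}F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad \mathcal P=\mathcal P_1\times\dots\times\mathcal P_l .$$

Block-coordinate FW methods [11, 2] update the factors separately. The count then no longer suffices, since one block may drop vertices while the others add them. Osokin et al. [12] obtained a geometric decrease only at iterates where no block would take a drop step. Goldfarb, Iyengar and Zhou [6] assumed that the probability of a drop step decays geometrically. Keeping a single active set for the whole product restores the count, but the rate then deteriorates with $l$ [8].

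Bomze, Rinaldi and Zeffiro [1] overcame the difficulty with the Short Step Chain (SSC) of [13], in which a block keeps its gradient fixed until its drop steps are over. Da Villa [3] extended their linear rates to sampled gradients for parallel and Gauss-Southwell selection, leaving random selection open. Both works let every chain terminate. In [3] its length is bounded by the number $|V|$ of vertices, which can be exponential in the dimension.

In this work we ask how far this requirement can be weakened. We stop each chain after at most $R$ steps, so that $R=1$ is block-coordinate AFW with the usual short stepsize and $R=\infty$ is the method of [1, 3]. Let $\kappa$ be the condition number, $\tau$ the angle constant and $C=\kappa(10\kappa/\tau)^{2l}$. For parallel selection, exact gradients and a starting vertex, the number of iterations needed for relative accuracy $\varepsilon$ satisfies the following bounds.

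| Chain length | Upper bound | Lower bound ($\kappa=2$, $l$ fixed, $\varepsilon$ small) |
|---|---|---|
| $R\ge l$ | $O(l\kappa\tau^{-2}\log\frac1\varepsilon)$ | |
| $R=l-1$ | $O(C^2\log^2\frac1\varepsilon)$ | $\Omega(\log^2\frac1\varepsilon)$, with $\frac1\tau=O(\log\log\frac1\varepsilon)$ |
| $R\le l-2$ | $2\varepsilon^{-C}$ | $\varepsilon^{-\Omega(1)}$, with $\frac1\tau=O(\log\frac1\varepsilon)$ |

For $R=1$, the three regimes already occur with one, two and three blocks. The lower bounds also hold in expectation for random selection. For $R\ge l$, both selection rules converge linearly with sampled gradients and geometrically growing batches.

The hard instances depend on $\varepsilon$ and assume the standard update of the active sets. Their dimension has to grow, because on fixed polytopes the parallel method always has a linear rate, slowed down by a factor $|V|/R$. We show that this factor really occurs whenever $R<l$.

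The work is organized as follows. In Chapter 1 we describe the truncated method and prove the upper bounds. In Chapter 2 we build the hard instances and prove the lower bounds. The same instances show that, even without truncation, the parallel method may need $\Omega(l\log(1/\varepsilon))$ consecutive inner steps.

## Notation and preliminaries

The function $F$ is $\sigma$-strongly convex with $L$-Lipschitz gradient, and $\kappa=L/\sigma$. Each $\mathcal P_j$ is a polytope with at most $|V|$ vertices. We write $x_j$ for the $j$-th block of $x$ and $\hat d=d/\|d\|$. For iterates $x^{(k)}$ and $0<\varepsilon<1$, we set

$$h_k=F(x^{(k)})-F^*,\qquad K(\varepsilon)=\min\{k:h_k\le\varepsilon h_0\}.$$

A point $y\in\mathcal P_j$ is stored as a convex combination, with positive weights, of an *active set* of vertices. Given an antigradient $w$, let $v^+$ maximize $\langle w,\cdot\rangle$ over all vertices and let $v^-$ minimize it over the active ones. The AFW direction $d$ is the one among $v^+-y$ (FW direction) and $y-v^-$ (away direction) with the larger $\langle w,d\rangle$. We call $\langle w,\hat d\rangle$ its *slope*.

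We use the standard update of the weights:

- A FW step of size $\alpha$ multiplies them by $1-\alpha$ and adds $\alpha$ to that of $v^+$.
- An away step of size $\alpha$ multiplies them by $1+\alpha$ and subtracts $\alpha$ from that of $v^-$.

The largest stepsize that keeps the weights nonnegative is $\alpha_{\max}$. An away step of this size is a drop step.

Let $\pi_y(w)$ be the norm of the projection of $w$ on the tangent cone of $\mathcal P_j$ at $y$. It is 1-Lipschitz in $w$, and $\langle w,z-y\rangle\le\pi_y(w)\|z-y\|$ for $z\in\mathcal P_j$. The *angle condition* with constant $\tau\in(0,1]$ states that, in every block,

$$\langle w,\hat d\rangle\ge\tau\,\pi_y(w).\tag{0.0.1}$$

By [13, Proposition 3.1], it holds on a polytope with $\tau=\mathrm{PWidth}/(2\,\mathrm{diam})$. Here PWidth is the least distance between a proper face and the convex hull of the remaining vertices.

Multiplying $F$ and $L$ by the same constant does not change the algorithms below, so all proofs take $L=1$. As in [9], we measure the possible progress in a block by

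$$Q(x,w)=\max_{z\in\mathcal P_j}\Big\{\langle w,z-x\rangle-\tfrac12\|z-x\|^2\Big\}.$$

For $x,y,z\in\mathcal P_j$ and $0<s\le1$ we have

$$\langle w,z-x\rangle\le \frac{Q(x,w)}s+\frac s2\|z-x\|^2,\tag{0.0.2}$$

$$Q(x,w)\le\langle w,y-x\rangle+\pi_y(w)\|y-x\|+\tfrac12\pi_y(w)^2.\tag{0.0.3}$$

The first inequality follows by testing the point $x+s(z-x)$. The second follows from $\langle w,z-y\rangle\le\pi_y(w)(\|y-x\|+\|z-x\|)$.

# Chapter 1. Frank-Wolfe with truncated SSC

## 1.1 The algorithm

Algorithm 1 is the procedure of [13] with AFW directions and a limit $R$ on the number of steps.

> **Algorithm 1** Truncated Short Step Chain $\mathrm{SSC}_R(\bar x,w)$
>
> Initialization: $y^{(0)}=\bar x$, $t=0$.
>
> 1. If $\pi_{y^{(t)}}(w)=0$, return $y^{(t)}$.
> 2. Select the AFW direction $d$ at $y^{(t)}$ and set
> $\Omega=\{y:L\|y-\bar x\|^2\le\langle w,y-\bar x\rangle\}\cap\{y:L\|y-\bar x\|\le\langle w,\hat d\rangle\}$.
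> 3. If $y^{(t)}\in\Omega$, let $\beta$ be the largest stepsize with $y^{(t)}+\beta d\in\Omega$. Otherwise let $\beta=0$.
> 4. Set $y^{(t+1)}=y^{(t)}+\min\{\alpha_{\max},\beta\}\,d$ and update the weights.
> 5. If $\beta\le\alpha_{\max}$ or $d$ is a FW direction, return $y^{(t+1)}$.
> 6. Increase $t$ by one. If $t=R$, return $y^{(t)}$. Otherwise go to Step 1.

Stopping after a FW direction changes nothing, since a FW step of size one ends at a point with $\pi_y(w)=0$. We refer to the two sets defining $\Omega$ as the first and the second ball.

A chain is *cut* if it returns in Step 6. Every chain enlarges the active set by at most one vertex, and a cut chain reduces it by exactly $R$.

> **Algorithm 2** Stochastic block-coordinate AFW with truncated SSC
>
> Initialization: a vertex $x^{(0)}$ of $\mathcal P$. For $k=0,1,\dots$:
>
> 1. Let $g^{(k)}$ be the mean of $\nabla f_\xi(x^{(k)})$ over $m^{(k)}$ independent uniform indices $\xi$.
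> 2. Select all blocks (*parallel selection*) or one independent uniform block (*random selection*).
> 3. Set $x_j^{(k+1)}=\mathrm{SSC}_R(x_j^{(k)},-g_j^{(k)})$ for each selected $j$. Leave the other blocks unchanged.

We keep $L$ fixed, whereas [3] averages the Lipschitz constants of the sampled functions. The two choices agree when all these constants equal $L$. If $n=1$, the gradients are exact for any batch sizes.

## 1.2 Convergence analysis for $R\ge l$

The *gain* of a chain $y^{(0)},\dots,y^{(T)}$ is $G=\langle w,y^{(T)}-\bar x\rangle$. The first two parts of the next lemma are essentially in [1, 13]. We include the short proof.

**Lemma 1.2.1.** *Let $L=1$.*

1. *Every chain satisfies $\|y^{(t)}-\bar x\|^2\le\langle w,y^{(t)}-\bar x\rangle\le G$ for all $t$.*
2. *A chain that is not cut contains a point $y$ with $\tau\pi_y(w)\le\sqrt G$.*
3. *A chain that is not cut satisfies $Q(\bar x,w)\le 5G/(2\tau^2)$.*

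*Proof.* All points of the chain lie in the first ball and all slopes are positive. This gives part 1.

Part 2 is clear if $\pi_{y^{(T)}}(w)=0$. Otherwise the last stepsize is $\beta$, and there are two cases. In the first, $\|y^{(T)}-\bar x\|$ is at least the last slope. In the second, $y^{(T)}$ is on the boundary of the first ball, so that

$$\|y^{(T)}-\bar x\|^2=G\ge s\|y^{(T)}-\bar x\|,$$

where $s$ is the least slope in the chain and $G>0$. In both cases some slope is at most $\|y^{(T)}-\bar x\|\le\sqrt G$, and (0.0.1) applies.

Inserting this point in (0.0.3) gives $Q\le G+G/\tau+G/(2\tau^2)$, which proves part 3. ∎

Let $u_k$ be the total number of active vertices at iteration $k$, minus $l$. Thus $u_0=0$ and $u_k\ge0$. Under parallel selection,

$$u_{k+1}-u_k\le\begin{cases}l&\text{always},\\ l-1-R&\text{if some chain is cut.}\end{cases}\tag{1.2.1}$$

For $l=R=1$ this is the classical count of [10]. We combine it with the treatment of sampling as a gradient error, as in [5]. Put

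$$\nu^2=\sup_{x\in\mathcal P}\mathbb E\|\nabla f_\xi(x)-\nabla F(x)\|^2,\qquad\rho=\frac{\tau^2}{20\kappa}.$$

**Theorem 1.2.2.** *Let $l\le R<\infty$ and $m^{(k)}\ge(k+1)^2e^{\rho(k+1)}$. Then Algorithm 2 satisfies*

$$\mathbb E h_k\le e^{-ck}\Big(h_0+\frac{4\nu^2}L\Big),$$

*where $c=\rho\,\frac{R+1-l}{R+1}$ for parallel selection and $c=\frac{\rho}{4l^3}$ for random selection.*

*Proof.* Let $\eta=g^{(k)}-\nabla F(x^{(k)})$, and let $G_j$ be the gain that block $j$ would obtain if selected. The descent lemma, the inequality $|\langle\eta,z\rangle|\le\|\eta\|^2+\|z\|^2/4$ and Lemma 1.2.1 give

$$h_{k+1}\le h_k-\frac14\sum_{j\text{ selected}}G_j+\|\eta\|^2.\tag{1.2.2}$$

Strong convexity and (0.0.2) with $s=\sigma/2$ give

$$h_k\le2\kappa\sum_jQ(x_j^{(k)},-g_j^{(k)})+\kappa\|\eta\|^2 .$$

Hence, if none of the $l$ chains would be cut,

$$\rho h_k\le\frac14\sum_{j=1}^lG_j+\|\eta\|^2.\tag{1.2.3}$$

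Define $\Phi_k=h_ke^{\alpha u_k}\ge h_k$, with $\alpha>0$ chosen below.

For parallel selection take $\alpha=\rho/(R+1)$. Apart from the noise term, $\Phi_k$ is multiplied by at most $(1-\rho)e^{\alpha l}$ if no chain is cut, and by at most $e^{-\alpha(R+1-l)}$ otherwise. Both factors are at most $e^{-c}$.

For random selection take $\alpha=\rho/(2l^2)$, and average over the block with the sample fixed. If no chain would be cut, the factor is $(1-\rho/l)e^\alpha\le e^{-c}$. Otherwise, since $e^s\le1+s+s^2$ for $s\le1$, it is at most

$$\frac{(l-1)e^\alpha+e^{-l\alpha}}l\le1-\frac\alpha l+2l\alpha^2\le e^{-c}.$$

Under both rules $\alpha u_{k+1}\le(\rho-c)(k+1)$. Therefore

$$\mathbb E\Phi_{k+1}\le e^{-c}\,\mathbb E\Phi_k+\frac{2\nu^2}{m^{(k)}}e^{(\rho-c)(k+1)}.$$

Multiplying by $e^{c(k+1)}$ and summing, with $\sum_k(k+1)^{-2}\le2$, proves the claim. ∎

**Obs.** For $R\ge2l$ the parallel exponent is at least $\rho/2$. It has the same order as the exponent in [1, 3] and does not depend on $l$.

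## 1.3 Convergence analysis for shorter chains

In this section the selection is parallel and the gradients are exact. When $R<l$, the count (1.2.1) no longer ensures that iterations without cut chains are frequent. We replace them by *windows*: intervals of iterations in which every block has at least one chain that is not cut. A window gives a contraction that does not depend on its length.

**Lemma 1.3.1.** *If the iterations $k,\dots,k'-1$ form a window, then $h_{k'}\le(1-1/C)h_k$, where $C=\kappa(10\kappa/\tau)^{2l}$.*

*Proof.* We may assume $h_k>0$, so that $\Delta=h_k-h_{k'}>0$. Put $x=x^{(k)}$ and $w=-\nabla F(x)$. Let $\Gamma_j$ be the total gain of block $j$ in the window. Each iteration decreases $F$ by at least half the sum of its gains, so $\sum_j\Gamma_j\le2\Delta$.

Order the blocks so that the numbers $Q_j=Q(x_j,w_j)$ are nondecreasing, and set $S_i=\Delta+Q_1+\dots+Q_i$. Fix $0\le i<l$ and let $\omega=\kappa\sqrt{32S_i}$. We claim that

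$$Q_{i+1}\le3\omega^2/\tau^2.\tag{1.3.1}$$

Suppose not. We show by induction that the iterates of the window stay within distance $\omega$ of $x$, and that all chains of the blocks $j>i$ are cut. Assume the distance bound for $x^{(k)},\dots,x^{(t)}$, where $t<k'$. The antigradients $w'$ used in these iterations satisfy $\|w'-w\|\le\omega$.

Fix $j>i$ and go through the points $y$ of its chains in these iterations, in order. Each satisfies $\tau\pi_y(w'_j)>\omega$, where $w'$ is the antigradient of that chain. Indeed, suppose this holds at all earlier points. Then all earlier slopes exceed $\omega$, so the path from $x_j$ to $y$ has length $\ell\le\Gamma_j/\omega\le\omega/16$. Moreover,

$$\langle w_j,y-x_j\rangle\le\Gamma_j+\omega\ell\le2\Gamma_j\le\omega^2/8.\tag{1.3.2}$$

If the inequality failed at $y$, we would have $\pi_y(w_j)\le2\omega/\tau$. Then (0.0.3) would give $Q_j\le3\omega^2/\tau^2$, contrary to our assumption. Since $\sqrt{\Gamma_j}<\omega$, Lemma 1.2.1 now shows that all these chains are cut.

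Let $x'=x^{(t+1)}$, so that $F(x')\le F(x)$. We use strong convexity, (1.3.2) for $j>i$, and (0.0.2) for $j\le i$:

$$\frac\sigma2\|x'-x\|^2\le\langle w,x'-x\rangle\le4\Delta+2\kappa\sum_{j\le i}Q_j+\frac\sigma4\|x'-x\|^2 .$$

Thus $\|x'-x\|^2\le16\kappa^2S_i\le\omega^2$, and the induction is complete. All chains of block $l$ are then cut, which is impossible in a window.

By (1.3.1), $S_{i+1}\le(10\kappa/\tau)^2S_i$ for every $i<l$. Finally, strong convexity and (0.0.2) with $s=\sigma$ give $h_k\le\kappa S_l\le C\Delta$. ∎

**Theorem 1.3.2.** *Consider Algorithm 2 with parallel selection and exact gradients, and let $W=\lceil C\log(1/\varepsilon)\rceil$. For every finite $R\ge1$,*

$$K(\varepsilon)\le\min\big\{\lceil|V|/R\rceil\,W,\ 2^W\big\}.$$

*If $R=l-1$, then also $K(\varepsilon)\le2W^2$.*

*Proof.* By Lemma 1.3.1, $W$ disjoint windows suffice. A block with $a$ active vertices has a chain that is not cut among its next $\lceil a/R\rceil$ chains. Since $a\le|V|$, the first bound follows. Since $a\le k+1$ at iteration $k$, consecutive windows can be chosen to start at times satisfying $k_{i+1}\le2k_i+1$. This gives the second bound.

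Let $R=l-1$. By (1.2.1), $u_k$ increases only in iterations without cut chains, and each such iteration is itself a window. Hence $u_k\le l(W-1)$ for $k<K(\varepsilon)$. At each such $k$ there starts a window of length at most $u_k/R+1\le2W$. ∎

# Chapter 2. Lower bounds for chains shorter than the number of blocks

In our instances the blocks must make progress in turn. While one block drops its light vertices, $R$ per iteration, each of the other $l-1$ blocks collects one new light vertex per iteration. The delays therefore grow whenever $l-1\ge R$.

## 2.1 Functions with prescribed gradient steps

We call $x-\nabla F(x)$ the *target* of $x$. A *switch* is a pair of vectors $(a,c)$ with $a\ne0$. Its *value* at $x$ is $\langle a,x-c\rangle$, and it is *on* if this value is positive.

The next lemma produces an objective whose target is a constant plus the vectors of the switches that are on. Its proof uses the conjugation argument for smooth convex interpolation of Taylor, Hendrickx and Glineur [14].

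**Lemma 2.1.1.** *Let $a_0$ be a vector, and let $(a_i,c_i)_{i\ge1}$ be finitely many switches with $\|a_{i+1}\|\le\|a_i\|/2$. Set*

$$X=\{x:|\langle a_i,x-c_i\rangle|\ge4\|a_i\|^2\ \text{for all }i\ge1\},\qquad \Psi(x)=a_0+\sum_{i\text{ on at }x}a_i .$$

*There is a $\frac12$-strongly convex function $F$ on the whole space, with 1-Lipschitz gradient, such that $x-\nabla F(x)=\Psi(x)$ on $X$.*

*Proof.* We may assume $X\ne\emptyset$. Let $\phi(x)=\langle a_0,x\rangle+\sum_i\max\{\langle a_i,x-c_i\rangle,0\}$. For $x,y\in X$, let $E$ be the set of switches that are on at exactly one of the two points. Then

$$\phi(x)-\phi(y)-\langle\Psi(y),x-y\rangle=\sum_{i\in E}|\langle a_i,x-c_i\rangle|\ge\|\Psi(x)-\Psi(y)\|^2,\tag{2.1.1}$$

because $\|\Psi(x)-\Psi(y)\|\le2\|a_{\min E}\|$ when $E\neq\emptyset$.

The function

$$H(z)=\sup_{x\in X}\big\{\langle x,z\rangle-\phi(x)+\|z-\Psi(x)\|^2\big\}$$

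is closed and 2-strongly convex. By (2.1.1), for $y\in X$ the supremum at $z=\Psi(y)$ is attained at $x=y$. Hence $H$ is proper and $y\in\partial H(\Psi(y))$.

The conjugate $H^*$ is therefore convex with $\frac12$-Lipschitz gradient, and $\nabla H^*=\Psi$ on $X$. Take $F=\frac12\|\cdot\|^2-H^*$. ∎

## 2.2 The instance

Fix integers $l\ge2$ and $D,N\ge1$. We take $n=1$, $L=1$ and $x^{(0)}=0$. Every block is the box

$$\mathcal B_D=[0,1]\times[0,64]\times[0,1]^D .$$

A face of this box fixes some coordinates. The sum of their deviations from the fixed values is affine on the box, vanishes on the face and is at least 1 at the other vertices. Thus $\mathrm{PWidth}\ge(D+2)^{-1/2}$. Since the diameter is $\sqrt{D+4097}$, we may take

$$\tau=\frac1{74(D+2)}.\tag{2.2.1}$$

Let $M=2^D=|V|/4$. The *spare vertices* $v_0,\dots,v_{M-1}$ are those with first two coordinates $(1,64)$, and $v_0$ is the vertex opposite to the origin. Put

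$$e=(1,0,\dots,0),\qquad q=\Big(0,\frac3{64},\frac1{64D},\dots,\frac1{64D}\Big).$$

Then $\|q\|^2\le10/4096$ and $\langle q,v_i\rangle\ge3$.

Let $\lambda=1/32$ and $\Lambda_r=\lambda^{2r}$. For $1\le r\le N$ define

$$b_r'=b_{r-l}+\Lambda_re,\qquad b_r''=b_r'+\lambda\Lambda_re,\qquad b_r=b_r''+\Lambda_{r+1}e,$$

where $b_r=0$ for $r\le0$. These points lie on the edge $[0,e]$, with first coordinate below $1/100$.

For a small $\delta>0$ and $0\le i<M$, put

$$\gamma_{r,i}=\delta^{rM+i},\qquad y_{r,0}=b_r,\qquad y_{r,i+1}=y_{r,i}+\gamma_{r,i}(v_i-y_{r,i}).$$

Set $y_{r,i}=0$ for $r\le0$. In this section, constants and the symbol $O(\cdot)$ refer to $\delta\to0$ with $l,D,N$ fixed.

Let $j(r)$ be the block congruent to $r$ modulo $l$. We write $[z]_r$ for the vector equal to $z$ in that block and to zero elsewhere. Take $a_0=\Lambda_1[e-q]_1$ and, for $1\le r\le N$, the following switches.

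| Switch | Vector $a$ | Centre $c$ |
|---|---|---|
| $A_r$ | $[\lambda\Lambda_re+(\Lambda_r-\gamma_{r,0})q-y_{r-l,M}+b_{r-l}]_r$ | $\frac12[b_{r-l}+b_r']_r$ |
| $B_r$ | $\Lambda_{r+1}([e]_r+[e-q]_{r+1})$ | $\frac12[b_r'+b_r'']_r+[b_{r+1-l}]_{r+1}$ |
| $C_{r,0}$ | $[y_{r,1}-y_{r,0}+\gamma_{r,0}q]_r$ | $\frac12[b_r''+b_r]_r$ |
| $C_{r,i}$, $0<i<M$ | $[y_{r,i+1}-y_{r,i}]_r$ | $\frac12[y_{r,i-1}+y_{r,i}]_r$ |

For small $\delta$, the vector of $A_r$ has norm between $\lambda\Lambda_r$ and $2\lambda\Lambda_r$. That of $B_r$ has norm between $\Lambda_{r+1}$ and $2\Lambda_{r+1}$, and that of $C_{r,i}$ has norm of exact order $\gamma_{r,i}$. So Lemma 2.1.1 applies with the order $A_1,B_1,\dots,A_N,B_N,C_{1,0},C_{1,1},\dots$ and defines our objective $F$. It does not depend on $R$.

We will show that block $j$ goes through the following stages, for $r=j,j+l,\dots$ in turn:

- $\mathrm I_r$: a point of the edge $[0,e]$ within distance $\sqrt\delta$ of $b_r'$.
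- $\mathrm{II}_r$: the point $b_r''$.
- $\mathrm{III}_r$: the points $y_{r,0},\dots,y_{r,m}$ for some $m\le M$, which activate $v_0,\dots,v_{m-1}$.
- $\mathrm{IV}_r$: points obtained by dropping these spare vertices in some order.

We regard the origin as stage $\mathrm{III}_{j-l}$.

*Phase* 1 is open from the start. Phase $r$ *ends* when block $j(r)$ reaches $\mathrm{II}_r$. Phase $r+1$ is *open* from the moment when phase $r$ has ended and block $j(r+1)$ has reached $\mathrm{III}_{r+1-l}$. We follow the algorithm only until phase $N$ ends.

A run is *regular* if the blocks follow their stages and obey two rules:

- Stages $\mathrm{IV}_{r-l}$ and $\mathrm I_r$ are entered only when phase $r$ is open.
- Stage $\mathrm{III}_r$, for $r\ge1$, is entered only when phase $r+1$ is open.

In a regular run the phases open in increasing order.

**Lemma 2.2.1.** *Let $\delta$ be small enough. If the run is regular up to $x^{(k)}$, then $x^{(k)}\in X$, and block $j(r)$ of its target is as follows.*

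| Case | State of block $j(r)$ | Target |
|---|---|---|
| (a) | $y_{r-l,i}$, phase $r$ not open | $y_{r-l,\min\{i+1,M\}}$ |
| (b) | $\mathrm{III}_{r-l}$ or $\mathrm{IV}_{r-l}$, phase $r$ open | $b_{r-l}+\Lambda_r(e-q)+O(\delta)$ |
| (c) | $\mathrm I_r$, or $\mathrm{II}_r$ with phase $r+1$ not open | $b_r''-\gamma_{r,0}q$ |
| (d) | $\mathrm{II}_r$, phase $r+1$ open | $b_r-\gamma_{r,0}q$ |

*Proof.* All points of $\mathrm{III}_r$ and $\mathrm{IV}_r$ equal $b_r+O(\delta)$. We examine the three kinds of switches.

*Switch $A_r$.* It is on exactly when block $j(r)$ has reached $\mathrm I_r$. Its value has modulus at least

$$\frac{\lambda\Lambda_r^2}2-O(\sqrt\delta)=\frac{64}{4096}\Lambda_r^2-O(\sqrt\delta),$$

while $4\|a\|^2\le\frac{56}{4096}\Lambda_r^2+O(\delta)$.

*Switch $B_r$.* Its value is $\Lambda_{r+1}(\zeta+\zeta')+O(\delta)$, where $\zeta$ and $\zeta'$ are the first coordinates of $x^{(k)}-c$ in blocks $j(r)$ and $j(r+1)$. The following bounds hold up to $O(\sqrt\delta)$.

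If phase $r+1$ is open, then $\zeta\ge\lambda\Lambda_r/2$ and $\zeta'\ge0$. If it is not open, regularity gives $\zeta\le\lambda\Lambda_r$ and $\zeta'\le0$. In that case one of the two opening conditions fails, so either $\zeta\le-\lambda\Lambda_r/2$ or $\zeta'\le-\Lambda_{r+2-l}\le-\Lambda_r$.

Thus $B_r$ is on exactly when phase $r+1$ is open. Its value has modulus at least $16\Lambda_{r+1}^2-O(\sqrt\delta)$, while $4\|a\|^2\le9\Lambda_{r+1}^2$.

*Switch $C_{r,i}$.* Suppose first that $i=0$, or that block $j(r)$ is outside $\mathrm{III}_r$ and $\mathrm{IV}_r$. The block then differs from the centre by $\zeta e+O(\sqrt\delta)$, with $|\zeta|\ge\Lambda_{N+1}/2$. The first coordinate of $a$ in this block is at least $\gamma_{r,i}/2$, and $\|a\|=O(\gamma_{r,i})$. So the value has the sign of $\zeta$ and modulus at least a constant times $\gamma_{r,i}$. This exceeds $4\|a\|^2$.

Now let $i\ge1$ and let the block be in $\mathrm{III}_r$ or $\mathrm{IV}_r$. Let $t$ be the least index of an inactive spare vertex, with $t=M$ if there is none. Adding or dropping other vertices rescales the weights of $0,e,v_0,\dots,v_{t-1}$ by a common factor. Hence the block equals $y_{r,t}+O(\delta\gamma_{r,t})$ if $t<M$, and $y_{r,M}$ if $t=M$. Its difference from the centre is

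$$\begin{cases}\frac12\gamma_{r,i-1}\big(v_{i-1}-b_r+O(\delta)\big)&\text{if }i\le t,\\ -\chi\,\gamma_{r,t}\big(v_t-b_r+O(\delta)\big),\quad\chi\in\{\frac12,1\},&\text{if }i>t.\end{cases}$$

The vectors $v_s-b_r$ have pairwise inner products at least $64^2$. So the switch is on exactly when $i\le t$. Its value has modulus at least a constant times $\gamma_{r,i}^2/\delta$, which again exceeds $4\|a\|^2$.

We have shown that $x^{(k)}\in X$. In block $j(r)$, the switch $B_{r-1}$ (or $a_0$, if $r=1$) contributes $\Lambda_r(e-q)$. Together with $A_r$, $B_r$ and all the $C_{r,i}$, it contributes $y_{r,M}-y_{r-l,M}$. These sums telescope, and adding up the switches that are on gives the table. ∎

**Lemma 2.2.2.** *Let $\delta$ be small enough. For every $1\le R\le\infty$, every selection of blocks and every way of breaking ties, the run is regular. In the four cases above, a chain of block $j(r)$ acts as follows.*

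- *(a) It moves to $y_{r-l,i+1}$ and activates $v_i$ if $r>l$ and $i<M$. Otherwise it does not move.*
- *(b) If at least $R$ spare vertices are active, it drops $R$ of them. Otherwise it drops them all and reaches $\mathrm I_r$.*
- *(c) It ends at $b_r''$.*
- *(d) It ends at $b_r$.*

*Proof.* These moves preserve regularity, so by induction we may use Lemma 2.2.1. The antigradient $w$ is the target minus the current point. In the first step of a chain, both balls allow the length $\langle w,\hat d\rangle$.

(a) In the two exceptional situations $w=0$. Otherwise $w=\gamma(v_i-y)$, where $y=y_{r-l,i}$ and $\gamma=\gamma_{r-l,i}$. For $i=0$, all coordinates of $w$ are positive. For $i\ge1$, the point $y$ is interior to the box. In both cases $v_i$ is the unique FW vertex.

The FW direction has $\langle w,d\rangle\ge63^2\gamma$. Since $v_i-b_{r-l}$ and all vertices are nonnegative vectors, every away direction has

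$$\langle w,d\rangle\le\gamma\big(\langle v_i-b_{r-l},b_{r-l}\rangle+O(\delta)\big)<\gamma .$$

The chain is therefore one FW step of size $\gamma$.

(b) Here $w=\Lambda_r(e-q)+O(\delta)$, so the FW vertex is $e$. At a point $y=b_{r-l}+O(\delta)$, every spare vertex $v$ satisfies $\langle w,y-v\rangle\ge2\Lambda_r-O(\delta)$. The FW direction and the directions away from $0$ and $e$ give at most $\Lambda_r+O(\delta)$. Hence the chain moves away from a spare vertex as long as one is active.

These directions have slope at least a constant $s>0$, and dropping all spare vertices takes a path of length $O(\delta)$. After a path of length $0<\ell=O(\delta)$,

$$\|y-\bar x\|\le\ell<s,\qquad\langle w,y-\bar x\rangle\ge s\ell>\|y-\bar x\|^2 .$$

Neither ball stops these steps, so they are drop steps with $\alpha_{\max}<\beta$.

When no spare vertex remains, the point is exactly $b_{r-l}$, because the ratio of the weights of $e$ and $0$ has not changed. This point is closer to $0$ than to $e$, so the next direction is the FW one. Along it, the first ball imposes $\ell^2-\Lambda_r\ell+O(\delta)\le0$ on the length $\ell$, and the second allows the length $\Lambda_r+O(\delta)$. The step ends on the edge, within $O(\delta)\le\sqrt\delta$ of $b_r'$.

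(c), (d) The block is on the edge and $w=\zeta e-\gamma_{r,0}q$ with $\zeta\ge0$. If $\zeta=0$, then $\pi_y(w)=0$ and the block does not move. Otherwise it takes one FW step towards $e$, of length exactly $\zeta$. ∎

## 2.3 Analysis of the number of iterations

Let $J_r$ be the number of spare vertices active in block $j(r)$ when phase $r$ opens. By Lemma 2.2.2, the number of chains this block runs between the opening and the end of the phase is

$$Z_r=\lfloor J_r/R\rfloor+2 .\tag{2.3.1}$$

For finite $R$ this equals $1+\lceil(J_r+1)/R\rceil$.

**Lemma 2.3.1.** *If $\varepsilon\le2^{-20N}$, then $h_k>\varepsilon h_0$ until phase $N$ has ended.*

*Proof.* Strong convexity gives $h_0\le\|\nabla F(0)\|^2=\|a_0\|^2\le2\Lambda_1^2$. Each iteration decreases $F$ by at least half its squared displacement. The last step of phase $N$ has length at least $\lambda\Lambda_N-\sqrt\delta$. Before this step, therefore, $h_k\ge\lambda^2\Lambda_N^2/4>\lambda^{4N}h_0$. ∎

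We can now prove the main result.

**Theorem 2.3.2.** *Let $1\le R\le l-1$ and $D,I\ge1$. Put*

$$N=lI,\qquad\theta=\frac{l-1}R,\qquad s_i=1+\theta+\dots+\theta^i .$$

*There is an objective on $\mathcal B_D^{\,l}$ with $n=1$, $L=1$ and $\sigma=\frac12$ for which Algorithm 2, started at the origin, satisfies the following for every $\varepsilon\le2^{-20N}$.*

- *With parallel selection,*
$$K(\varepsilon)\ge l\sum_{i=0}^{I-1}\min\{2^D/R,\ s_i\}.$$
- *With random selection, provided $2^D\ge9l^2N^2\theta^{2N}$,*
$$\mathbb EK(\varepsilon)\ge\frac34\,l^2\sum_{i=0}^{I-1}s_i .$$

*Proof.* We use the instance of Section 2.2. By Lemma 2.3.1, it suffices to bound the total duration of the phases.

*Parallel selection.* Block $j(r+1)$ is in $\mathrm{III}_{r+1-l}$ from the start if $r<l$. Otherwise it reaches that stage in the first iteration of phase $r+2-l\le r$. Thus each phase opens when the previous one ends, and phase $r$ lasts $Z_r$ iterations.

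Let $r>l$. During phases $r-l+1,\dots,r-1$, block $j(r)$ spends one iteration reaching $b_{r-l}$. It then activates one spare vertex per iteration, until all are active. Hence

$$J_r=\min\{M,\ Z_{r-1}+\dots+Z_{r-l+1}-1\}.\tag{2.3.2}$$

By (2.3.1),

$$Z_r\ge\min\Big\{\frac MR,\ 1+\frac1R\sum_{t=1}^{l-1}Z_{r-t}\Big\}.$$

Since $Z_r\ge2$ for all $r$ and $\theta\ge1$, induction on $i$ gives $Z_r\ge\min\{M/R,s_i\}$ for $r>il$. Summing over $r$ proves the first bound.

*Random selection.* By Lemma 2.2.2, all phases end almost surely. We define integers $Z_r'\le Z_r$ that are known when phase $r$ opens. Put $Z_r'=2$ for $r\le l$.

For $r>l$ and $1\le t<l$, let $Y_{r,t}$ count the selections of block $j(r)$ between the opening of phase $r-t$ and the $Z'_{r-t}$-th subsequent selection of block $j(r-t)$. Set

$$Y_r=\sum_{t=1}^{l-1}Y_{r,t},\qquad Z_r'=1+\lceil\min\{M,Y_r\}/R\rceil .$$

As above, $J_r\ge\min\{M,Y_r-1\}$, so indeed $Z_r'\le Z_r$.

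Given the history at the opening of phase $r-t$, the variable $Y_{r,t}$ is a sum of $Z'_{r-t}$ independent geometric variables with mean 1 and variance 2. Writing $\|\cdot\|_2$ for the $L^2$ norm, we get

$$\mathbb EY_{r,t}=\mathbb EZ'_{r-t},\qquad\|Y_{r,t}\|_2\le\|Z'_{r-t}\|_2+1 .$$

Since $Z_r'\le2+Y_r/R$, induction gives $\|Z_r'\|_2+1\le3r\theta^r$. Hence $\mathbb EY_r^2\le9l^2N^2\theta^{2N}\le M$. The inequality $\min\{M,Y\}\ge Y-Y^2/(4M)$ now yields

$$\mathbb EZ_r'\ge\frac34+\frac1R\sum_{t=1}^{l-1}\mathbb EZ'_{r-t}.$$

It follows that $\mathbb EZ_r'\ge\frac34s_i$ for $r>il$. The expected duration of phase $r$ is $l\,\mathbb EZ_r$, and summing proves the second bound. ∎

**Corollary 2.3.3.** *Fix $l\ge2$, and consider Algorithm 2 with parallel or random selection. For every sufficiently small $\varepsilon$ there are instances with $\kappa=2$ and exact gradients that have the following properties, with constants depending on $l$.*

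1. *For $R=l-1$: $1/\tau=O(\log\log\frac1\varepsilon)$ and $\mathbb EK(\varepsilon)=\Omega(\log^2\frac1\varepsilon)$.*
2. *For $R\le l-2$: $1/\tau=O(\log\frac1\varepsilon)$ and $\mathbb EK(\varepsilon)\ge\varepsilon^{-\Omega(1)}$.*

*Consequently, a bound $\mathbb EK(\varepsilon)\le\mathrm{poly}(\kappa,1/\tau)\log(2/\varepsilon)$ holds for all instances with exact gradients if and only if $R\ge l$.*

*Proof.* Take $I=\lfloor\log_2(1/\varepsilon)/(20l)\rfloor$ and the least $D$ with $2^D\ge9l^2N^2\theta^{2N}$. Then $2^D/R\ge s_i$ for $i<I$.

If $\theta=1$, then $D=O(\log I)$ and $\sum_{i<I}s_i\ge I^2/2$. If $\theta>1$, then $D=O(I)$ and $\sum_{i<I}s_i\ge\theta^{I-1}$. The bounds on $\tau$ follow from (2.2.1).

Sufficiency of $R\ge l$ follows from Theorem 1.2.2 with $\nu=0$, since $\mathbb P(K(\varepsilon)>k)\le e^{-ck}/\varepsilon$. ∎

**Obs.** On the instances of part 2, the choice $R=l$ needs only $O(\log^3(1/\varepsilon))$ iterations. For parallel selection, part 1 matches Theorem 1.3.2 up to a power of $\log\log(1/\varepsilon)$.

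Keeping $D$ fixed and letting $I\to\infty$ in Theorem 2.3.2 gives the following.

**Corollary 2.3.4.** *Let $R<l$ and use parallel selection on $\mathcal B_D^{\,l}$. With the supremum taken over objectives with $\kappa=2$ and exact gradients,*

$$\liminf_{\varepsilon\to0}\ \sup_F\frac{K(\varepsilon)}{\log_2(1/\varepsilon)}\ge\frac{|V|}{80R}.$$

For $R\ge l$ the same quantity is $O(lD^2)$. One more step per chain thus turns an exponential dependence on the dimension into a polynomial one.

The instances also limit the method of [1, 3] itself. If each block has its own processor, an iteration must wait for its longest chain. We call *depth* the sum, over the first $K(\varepsilon)$ iterations, of the number of steps in the longest chain.

**Corollary 2.3.5.** *Let $R=\infty$, $l\ge2$ and $\varepsilon\le2^{-40l}$, and use parallel selection. There is an instance with $\kappa=2$ and $1/\tau=O(\log l)$ whose depth is at least $\frac l{80}\log_2\frac1\varepsilon$. On it, all blocks together take only $O(l\log^2l\,\log\frac1\varepsilon)$ steps.*

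*Proof.* Take $D=\lceil\log_2(2l)\rceil$ and $N=\lfloor\log_2(1/\varepsilon)/20\rfloor\ge2l$. Now $Z_r=2$, and (2.3.2) gives $J_r=2l-3$ for $r>l$. Block $j(r)$ therefore takes $2l-1$ steps in phase $r$. The depth is at least $(2l-1)(N-l)\ge lN/2$.

On the other hand, (1.2.2) and (1.2.3) give $K(\varepsilon)\le\lceil\rho^{-1}\log(1/\varepsilon)\rceil$. Every step of a chain except the last is a drop step, and there are no more drops than additions. The total number of steps is thus at most $2lK(\varepsilon)$. ∎

**Obs.** The lower bounds assume exact arithmetic, since the spare vertices carry very small weights. They also rely on the standard weight update. Suppose a Carathéodory reduction keeps at most $p+1$ active vertices in blocks of dimension $p$. Then the proof of Theorem 1.3.2 gives $K(\varepsilon)\le\lceil(p+1)/R\rceil W$.

## Conclusions

For Away-Step directions with the standard weight update and parallel or random selection, the Short Step Chain need not terminate. It can be stopped after $l$ steps, also with sampled gradients and growing batches. No smaller limit keeps a linear rate with constants polynomial in $\kappa$ and $1/\tau$, even for objectives with condition number 2 on products of boxes.

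We have not determined the threshold for Pairwise directions or for Gauss-Southwell selection. It also remains open whether the constant in Lemma 1.3.1 must grow exponentially with $l$, and whether the two-block and three-block examples can be made quadratic.
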